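\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\T{^{\top}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\rV}{\mathrm{V}}
\newcommand{\rG}{\mathrm{G}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cls}{\mathcal{C}(\delta,R)}
\newcommand{\BIJC}{$\delta$-$\mathsf{BIJC}$}

\title{\bf Network Flows that Fail to Solve Linear Equations:\\ Exact Thresholds for Asymmetric Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

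\begin{document}
\maketitle

\begin{abstract}
We determine how asymmetric the arc weights of a time-varying network may become before the ``consensus + projection'' flow and the ``projection consensus'' flow stop solving a consistent linear equation $\bz=\bH\by$, $\bH\in\mathbb{R}^{N\times m}$. The weights are bounded above. Time is divided into rounds of arbitrary lengths, in each of which the arcs with integrated weight at least $\delta$ form a strongly connected graph, and $R_p$ bounds the ratio of the weights in the two directions across any cut during round $p$. For every $\bH$ and every sequence $(R_p)$ we give an explicit series that diverges if and only if the flows converge to a solution over all such networks. If $m\ge2$, the solution is unique and $(R_p)$ is nondecreasing, the criterion is $\sum_pR_p^{-(\kappa-1)}=\infty$, where $\kappa$ is the largest number of rows that fail to determine the solution. For rows in general position this exponent is $m-2$, whatever the size of the network, even if the links are confined to a given connected graph. Our counterexamples are bidirectional. They show that bidirectional infinite joint connectivity, stated as a sufficient condition by Shi, Anderson and Helmke, suffices on its own only when $N=2$, $m=1$, or $m=2$ with no parallel rows. We also obtain the exact criterion for standard consensus. For nondecreasing $(R_p)$ its exponent is $\lceil N/2\rceil-1$, which lowers the exponent $\lfloor N/2\rfloor$ of Martin and Girard for even $N$ and proves it optimal for odd $N$.
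\end{abstract}

\section{Introduction}

Reciprocity is what allows a consensus algorithm to work without a bound on the time between communications. Without reciprocity, three agents that communicate infinitely often may never agree \cite{moreau}. If the weights in the two directions across every cut stay within a constant ratio, persistent connectivity is enough \cite{ht}, and suitable reciprocity on average can replace the instantaneous kind \cite{mh}. Martin and Girard \cite{mg} allowed the ratio to grow. In the notation used below, they proved that $N$ agents agree if the ratio in the $p$-th round of connectivity is bounded by a nondecreasing sequence $R_p$ with $\sum_pR_p^{-\lfloor N/2\rfloor}=\infty$.

Consensus can be combined with local projections to solve a linear equation $\bz=\bH\by$ whose rows are held by different nodes \cite{nop,sjh,mlm,ammh,lmnb}; see \cite{ws} for a recent account. Convergence proofs for switching networks usually take the weights of the active arcs to be bounded away from zero. Shi, Anderson and Helmke \cite{sah} removed this requirement for two flows, called ``consensus + projection'' and ``projection consensus'', and asked only for lower bounds on integrals of the weights. Their Theorems 1--4 assert convergence under either of two conditions. The first is joint strong connectivity over windows of fixed length. The second is bidirectional communication with joint connectivity over every half-line $[s,\infty)$.

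Once the weights have no lower bound, however, a bidirectional link can be arbitrarily lopsided, and the second condition turns out to be insufficient. In this paper we find exactly how much asymmetry the two flows tolerate. The answer cannot be read off from consensus theory. There are weights under which consensus is reached exponentially fast while both flows fail, and weights under which consensus fails while both flows succeed. Our contributions, all for consistent equations and weights bounded above, are the following.

\begin{itemize}
\item For every $\bH$ and every sequence $(R_p)$ of asymmetry bounds, monotone or not, we give a series whose divergence is necessary and sufficient for convergence over all networks obeying these bounds. When the solution is unique, the series depends on $\bH$ only through the largest number $\kappa$ of rows that do not determine the solution. This also identifies all equations for which the bidirectional statements of \cite{sah} hold without an assumption on the asymmetry.

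\item We prove the corresponding exact criterion for standard consensus. It needs no monotonicity, and for nondecreasing $(R_p)$ it reads $\sum_pR_p^{-(\lceil N/2\rceil-1)}=\infty$.

\item For nondecreasing $(R_p)$ and a unique solution, we find the exact exponent when the links are confined to an arbitrary connected graph. For infinite solution sets we do so on a class of graphs that includes paths, stars and all $2$-connected graphs.
\end{itemize}

Section \ref{sec:problem} sets up the model. Section \ref{sec:main} states and proves the criteria for unrestricted links, and Section \ref{sec:graph} treats prescribed graphs. Examples are worked out in Section \ref{sec:examples}, and Section \ref{sec:conclusions} closes with the questions that remain open.

\subsection*{Notation and Terminology}

The node set is $\rV=\{1,\dots,N\}$ with $N\ge2$. An arc $(j,i)$ carries information from $j$ to $i$. A digraph is \emph{bidirectional} if it contains the reverse of each of its arcs; a pair of opposite arcs is then called an \emph{edge}, and a strongly connected bidirectional digraph is called \emph{connected}. We write $\|\cdot\|$ for the Euclidean norm and $r_+=\max\{r,0\}$. Solutions of differential equations are locally absolutely continuous, and relations between derivatives hold almost everywhere.

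\section{Problem Definition}\label{sec:problem}

\subsection{Linear Equations}

Node $i$ holds the row $\bh_i\T\by=z_i$, with $\|\bh_i\|=1$, of the equation
\begin{equation}\label{eq:lin}
\bz=\bH\by,\qquad \bH\in\mathbb{R}^{N\times m}.
\end{equation}
We assume throughout that (\ref{eq:lin}) has a solution and distinguish two cases.
\begin{itemize}
\item[(I)] ${\rm rank}(\bH)=m$, so that there is a unique solution $\by_\ast$.
\item[(II)] ${\rm rank}(\bH)<m$, so that there are infinitely many solutions.
\end{itemize}
Let $\cA_i=\{\by:\bh_i\T\by=z_i\}$. For $\rS\subseteq\rV$ put $\cH_\rS={\rm span}\{\bh_i:i\in\rS\}$, and let $\cH=\cH_\rV$ be the row space of $\bH$.

\begin{definition}
A nonempty set $\rS\subset\rV$ is \emph{deficient} if $\cH_\rS\ne\cH$. We denote by $\kappa$ the largest size of a deficient set. For a connected graph $\rG$ on $\rV$, we denote by $\kappa_\rG$ the largest size of a deficient set that induces a connected subgraph of $\rG$. If ${\rm rank}(\bH)=1$ there are no deficient sets, and we put $\kappa=\kappa_\rG=1$.
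\end{definition}

Thus ${\rm rank}(\bH)-1\le\kappa_\rG\le\kappa\le N-1$, and $\kappa_\rG=\kappa$ for the complete graph. The rows are in \emph{general position} if $N\ge m\ge2$ and any $m$ of them are independent. In that case $\kappa_\rG=\kappa=m-1$ for every connected $\rG$.

\subsection{Network Communication Structures}

A \emph{signal} consists of a time-varying digraph on $\rV$ and positive weights $a_{ij}(t)$, $t\ge0$. Put $w_{ij}(t)=a_{ij}(t)$ if the arc $(j,i)$ is present at time $t$, and $w_{ij}(t)=0$ otherwise.

\medskip
\noindent{\bf Weights Assumption.} The functions $w_{ij}$ are measurable and bounded above by a constant $a^\ast$.
\medskip

Fix $\delta>0$. As in \cite{sah}, $(j,i)$ is a \emph{$\delta$-arc} of an interval $I$ if $\int_Iw_{ij}\,dt\ge\delta$. A signal is \BIJC\ (bidirectionally infinitely jointly connected) if its graph is always bidirectional and the $\delta$-arcs of $[s,\infty)$ form a connected graph for every $s\geq0$.

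\begin{definition}\label{def:class}
Let $R=(R_p)_{p\ge1}$ be a sequence in $[1,\infty)$. A signal belongs to the class $\cls$ if there are times $0=t_0<t_1<\cdots$ such that every \emph{round} $I_p=[t_{p-1},t_p]$ has the following properties.
\begin{itemize}
\item[(a)] The $\delta$-arcs of $I_p$ form a strongly connected digraph on $\rV$.
\item[(b)] For almost all $t\in I_p$ and all $\rU\subset\rV$,
\[
\sum_{i\in\rU,\,j\notin\rU}w_{ij}(t)\le R_p\sum_{i\in\rU,\,j\notin\rU}w_{ji}(t).
\]
\end{itemize}
A signal in $\cls$ is \emph{simple} if it is bidirectional and piecewise constant, its weights in round $p$ lie in $\{1,1/R_p\}$, and every arc that it ever uses is a $\delta$-arc of every round.
\end{definition}

Each round lasts at least $\delta/a^\ast$, so $t_p\to\infty$. There is no upper bound on its length. Condition (b) is the cut-balance condition of \cite{ht,mg}, and it follows from the pairwise bounds $w_{ij}\le R_pw_{ji}$. Every simple signal is \BIJC. Conversely, every \BIJC\ signal can be divided into rounds satisfying (a), because its arcs with $\int_0^\infty w_{ij}\,dt=\infty$ form a connected graph.

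\subsection{Distributed Flows}

Let $\mathcal{P}_{\cA_i}$ be the orthogonal projection onto $\cA_i$, and fix a gain $K>0$. The flows of \cite{sah} are the following.

\medskip
\noindent[{\bf ``Consensus + Projection'' Flow}]:
\begin{equation}\label{eq:cp}
\dot\bx_i=K\sum_jw_{ij}(t)(\bx_j-\bx_i)+\mathcal{P}_{\cA_i}(\bx_i)-\bx_i,\qquad i\in\rV;
\end{equation}
\noindent[{\bf ``Projection Consensus'' Flow}]:
\begin{equation}\label{eq:pc}
\dot\bx_i=\sum_jw_{ij}(t)\big(\mathcal{P}_{\cA_i}(\bx_j)-\mathcal{P}_{\cA_i}(\bx_i)\big),\qquad i\in\rV.
\end{equation}
Every initial value is \emph{permitted} for (\ref{eq:cp}). For (\ref{eq:pc}) the permitted values are those in $\cA_1\times\cdots\times\cA_N$. A flow \emph{solves} (\ref{eq:lin}) under a given signal if, from every permitted initial value, all $\bx_i(t)$ converge to a common solution. We also consider the standard consensus flow
\begin{equation}\label{eq:cons}
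\dot\xi_i=K\sum_jw_{ij}(t)(\xi_j-\xi_i),\qquad \xi_i\in\mathbb{R}.
\end{equation}
In arguments about (\ref{eq:pc}), $K$ is to be read as $1$. The problem is to find all sequences $R$ for which the flows solve (\ref{eq:lin}) under every signal in $\cls$.

\subsection{Discussions}

\subsubsection{Relation with Previous Work}

No relation between $a_{ij}$ and $a_{ji}$ is assumed in Theorems 1--4 of \cite{sah}. The argument for the bidirectional case in Appendix C of that paper (arXiv version) discards a sum of the form $\sum_{i,j}w_{ij}(f_j-f_i)$, which vanishes for balanced weights but not in general. Balanced weights satisfy (b) with $R_p=1$, so our results confirm the conclusions of \cite{sah} for them. The results of \cite{sah} under uniform connectivity are not in question.

Several ingredients of our proofs are borrowed. Sorting the states and comparing the flows across the resulting cuts is the method of \cite{ht,mg}. Counterexamples in which a middle node alternates between two camps go back to \cite{moreau}, and \cite{mg} gives examples suggesting that its condition is tight. Recursive constructions in which additional agents buy additional powers of the weight ratio appear in Chazelle's lower bounds on the $s$-energy \cite{chazelle}. Sets of agents whose rows do not determine the solution set underlie the graph condition of \cite{lmnb} for exponential convergence in discrete time. What is new here is a recursion between consecutive ranks and consecutive rounds that loses only constants, the schedules that match it, and the resulting criteria.

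\subsubsection{Grouping of Rows}

If nodes hold several rows each, let $\cH_\rS$ be the span of all rows held in $\rS$, and again put $\kappa=\kappa_\rG=1$ if no set is deficient. Theorems \ref{thm:I}, \ref{thm:II} and \ref{thm:graph} remain true. In their proofs, $\bh_j\bh_j\T$ is replaced by the orthogonal projection onto $\cH_{\{j\}}$, and $|\bh_j\T\bv|$ by the norm of the projection of $\bv$.

\section{Exact Thresholds}\label{sec:main}

All criteria in this section are expressed through one family of sequences. For $p,k\ge1$ define
\begin{equation}\label{eq:Gamma}
\begin{gathered}
\Gamma_2(p)=1,\qquad \Gamma_{2k+1}(p)=R_p\,\Gamma_{2k}(p),\\
\Gamma_{2k+2}(p)=\max\big\{\Gamma_{2k+1}(p),\,\Gamma_{2k+1}(p+1)\big\}.
\end{gathered}
\end{equation}
Unrolling the recursion gives
\[
\Gamma_{2k}(p)=\max\big\{R_{p_1}\cdots R_{p_{k-1}}:\ p_0=p,\ \ p_l-p_{l-1}\in\{0,1\}\big\}.
\]
Note that $1\le\Gamma_n(p)\le\Gamma_{n+1}(p)$. We write
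\[
\Lambda_n(a,b)=\sum_{p=a+1}^b\frac1{\Gamma_n(p)},\qquad\Lambda_n=\Lambda_n(0,\infty).
\]

\subsection{Singleton Solution Set}

\begin{theorem}\label{thm:I}
Let (I) hold. Each of the flows (\ref{eq:cp}) and (\ref{eq:pc}) solves (\ref{eq:lin}) under every signal in $\cls$ if and only if $\Lambda_{2\kappa}=\infty$. More precisely:
\begin{itemize}
\item[(i)] There are $C,c>0$, depending only on $\bH,K,\delta,a^\ast$, such that for both flows, every signal in $\cls$, every permitted initial value and all $t\ge t_q$,
\[
\max_i\|\bx_i(t)-\by_\ast\|\le Ce^{-c\Lambda_{2\kappa}(0,q)}\max_i\|\bx_i(0)-\by_\ast\|.
\]
\item[(ii)] If $\Lambda_{2\kappa}<\infty$, there is a simple signal in $\cls$, supported on a path, under which both flows fail to converge to $\by_\ast$ from almost every permitted initial value.
\end{itemize}
\end{theorem}

The following picture explains the formula. The nodes of a deficient set can share a wrong value that none of their equations contradicts. If they are arranged in a line, a correction from outside has to cross $\kappa-1$ links to reach the last of them. Each crossing damps the correction by the asymmetry of the round in which it occurs, and connectivity allows each crossing to be postponed by at most one round. The largest possible total damping is $\Gamma_{2\kappa}(p)$.

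\subsection{Infinite Solution Set}

In Case (II) the nodes must also agree along $\ker\bH$, where the projections have no effect. We therefore need the exact criterion for consensus.

\begin{theorem}\label{thm:cons}
The states of (\ref{eq:cons}) converge to a common limit, for every initial value and every signal in $\cls$, if and only if $\Lambda_N=\infty$. If $\Lambda_N<\infty$, consensus fails under a simple signal supported on a path.
\end{theorem}

\begin{theorem}\label{thm:II}
Let (II) hold. Each of the flows (\ref{eq:cp}) and (\ref{eq:pc}) solves (\ref{eq:lin}) under every signal in $\cls$ if and only if $\Lambda_{\max\{2\kappa,N\}}=\infty$. Otherwise there is a simple signal in $\cls$, supported on a path, under which both flows fail to converge to a common solution from almost every permitted initial value.
\end{theorem}

\subsection{Discussion: Exponents and Bidirectional Connectivity}

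Put $\nu=2\kappa$ in Case (I) and $\nu=\max\{2\kappa,N\}$ in Case (II). If $R$ is nondecreasing, then (\ref{eq:Gamma}) gives
\begin{equation}\label{eq:mono}
R_p^{\lceil n/2\rceil-1}\le\Gamma_n(p)\le R_{p+n}^{\lceil n/2\rceil-1}.
\end{equation}
The three theorems then take the following form.

\begin{corollary}\label{cor:mono}
Let $R$ be nondecreasing. Convergence is guaranteed throughout $\cls$ if and only if $\sum_pR_p^{-\gamma}=\infty$, where $\gamma$ is given by the table.
\begin{center}\normalfont
\begin{tabular}{ll}
\hline
Problem & Exponent $\gamma$\\
\hline
Standard consensus & $\lceil N/2\rceil-1$\\
Case (I) & $\kappa-1$\\
Case (I), rows in general position & $m-2$\\
Case (II) & $\max\{\kappa,\lceil N/2\rceil\}-1$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

For instance, let the rows be in general position and let the weights of a bidirectional network satisfying (a) lie in $[p^{-\alpha},1]$ during round $p$, where $\alpha\ge0$. Then convergence is guaranteed exactly when $\alpha(m-2)\le1$.

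\begin{corollary}\label{cor:bijc}
Each of the two flows solves (\ref{eq:lin}) under every \BIJC\ signal if and only if $N=2$, or $m=1$, or $m=2$ and no two rows of $\bH$ are parallel.
\end{corollary}

\begin{remark}
The exponent also governs the speed when the asymmetry is bounded. Let (I) hold with $\kappa\ge2$, and let $a^\ast=1$ and $R_p\equiv r$. By Theorem \ref{thm:I}(i), $O(r^{\kappa-1})$ rounds always suffice to halve the largest error. By (\ref{eq:lower}) below with $a=0$, at least $r^{\kappa-1}/8$ rounds can be needed.
\end{remark}

\subsection{Preliminaries and Auxiliary Lemmas}

\subsubsection{Error Dynamics}

Fix a solution $\by^\sharp$ of (\ref{eq:lin}). Put $\be_i=\bx_i-\by^\sharp$ and $\bP_i=\mathbf{I}-\bh_i\bh_i\T$. From permitted initial values the two flows become, respectively,
\begin{align}
\dot\be_i&=K\sum_jw_{ij}(\be_j-\be_i)+\bP_i\be_i-\be_i,\label{eq:e1}\\
\dot\be_i&=\sum_jw_{ij}(\bP_i\be_j-\be_i),\qquad\bP_i\be_i=\be_i.\label{eq:e2}
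\end{align}
We use three elementary facts.
\begin{itemize}
\item[(F1)] Each $\bP_i$ preserves $\cH$ and is the identity on $\ker\bH$. Hence the components of the errors in $\cH$ again satisfy (\ref{eq:e1}) or (\ref{eq:e2}), and the components in $\ker\bH$ satisfy (\ref{eq:cons}) coordinatewise.
\item[(F2)] If $\bv\perp\bh_i$, then the numbers $\xi_j=\bv\T\be_j$ satisfy the $i$-th equation of (\ref{eq:cons}).
\item[(F3)] The permitted initial values that lead to a common solution form an affine subspace, and the flow from one time to another is a bijection of the permitted states. So if a single trajectory, started from a permitted state at some time $t_a$, fails to converge to a common solution, then almost every permitted initial value fails.
\end{itemize}

\subsubsection{Backward Walks and Products of Projections}

Fix $s<t$. A \emph{walker} starts at node $i$ at time $t$ and runs backward in time until $s$. While at node $k$ at time $\tau$, it jumps to $j$ at rate $Kw_{kj}(\tau)$. It \emph{marks} nodes as follows. For (\ref{eq:e1}), it marks its current node whenever an independent Poisson clock of rate one rings. For (\ref{eq:e2}), it marks each node that it leaves, and also the node where it ends.

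For a nonempty proper subset $\rS$ of $\rV$, the \emph{grounded flow} on $\rS$ consists of the equations (\ref{eq:cons}) for $i\in\rS$, with $\xi_j\equiv0$ for $j\notin\rS$. It preserves nonnegativity. The next two lemmas are standard, the second being of the kind used for unrestricted products of projections \cite{aa}. Their proofs are given in the Appendix.

\begin{lemma}\label{lem:walk}
Let $k_1,\dots,k_r$ be the successive marks and $X$ the final position of the walker. Then
\[
\be_i(t)=\mathbb{E}\big[\bP_{k_1}\cdots\bP_{k_r}\be_X(s)\big].
\]
In particular, $\max_i\|\be_i(t)\|$ is nonincreasing. The probability that the walker stays in $\rS$ throughout is $\xi_i(t)$, where $\xi$ solves the grounded flow on $\rS$ with $\xi_j(s)=1$ for all $j\in\rS$.
\end{lemma}

\begin{lemma}\label{lem:prod}
There is $\rho<1$, depending only on $\bH$, such that $\|\bP_{k_1}\cdots\bP_{k_r}\bv\|\le\rho\|\bv\|$ for all $\bv\in\cH$ and all finite sequences with ${\rm span}\{\bh_{k_1},\dots,\bh_{k_r}\}=\cH$.
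\end{lemma}

\subsubsection{Key Lemmas}

\begin{lemma}\label{lem:scalar}
There are $C,c>0$, depending only on $N$ and $K\delta$, such that the following hold for every signal in $\cls$ and all $0\le a\le b$.
\begin{itemize}
\item[(i)] Every nonnegative solution on $[t_a,\infty)$ of the grounded flow on a set of $n<N$ nodes satisfies $\max_i\xi_i(t_b)\le Ce^{-c\Lambda_{2n}(a,b)}\max_i\xi_i(t_a)$.
\item[(ii)] Along (\ref{eq:cons}), the spread $\max_i\xi_i-\min_i\xi_i$ at time $t_b$ is at most $Ce^{-c\Lambda_N(a,b)}$ times the spread at time $t_a$.
\end{itemize}
\end{lemma}
{\it Proof.} We treat both parts together, with $n=N$ in (ii). Put $c_0=1/(K\delta)$. At each time, order the nodes as $\pi(1),\dots,\pi(N)$ so that the values $u_k=\xi_{\pi(k)}$ satisfy $u_1\ge\cdots\ge u_N$. The nodes held at zero in (i) are placed last, and other ties are broken by index. Write $g_k=u_k-u_{k+1}$ and $\hat w_{kl}=Kw_{\pi(k)\pi(l)}$.

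The $u_k$ are locally Lipschitz, and two such functions have the same derivative almost everywhere on the set where they coincide. Hence, for $k\le n$,
\[
\dot u_k=f_k-d_k,\qquad f_k:=\sum_{l<k}\hat w_{kl}(u_l-u_k),\qquad d_k:=\sum_{l>k}\hat w_{kl}(u_k-u_l).
\]
Here $f_k,d_k\ge0$ and $f_1=0$, so $u_1$ is nonincreasing. Define
\[
D_k(p)=\int_{I_p}(d_1+\cdots+d_k)\,dt,\qquad E_k(p)=D_k(p)+\max_{I_p}(u_1-u_k).
\]
In particular, $E_1(p)=u_1(t_{p-1})-u_1(t_p)$.

\medskip
\noindent{\bf Step 1} (one round). Let $W_l=\sum_{i\le l<j}\hat w_{ij}$. Writing each difference $u_i-u_j$ as a sum of gaps shows that, for $k\le\min\{n,N-1\}$,
\begin{equation}\label{eq:cuts}
\sum_{l\le k}g_lW_l\le d_1+\cdots+d_k.
\end{equation}
For $k<n$, the same expansion and condition (b) give, on $I_p$,
\[
f_{k+1}=\sum_{l\le k}g_l\sum_{i\le l}\hat w_{k+1,i}\le R_p\sum_{l\le k}g_lW_l.
\]
Therefore
\begin{equation}\label{eq:up}
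\int_{I_p}f_{k+1}\,dt\le R_pE_k(p),\qquad k<n.
\end{equation}

Next, $\min_{I_p}g_k\le c_0D_k(p)$ for $k\le\min\{n,N-1\}$. This is clear if the minimum is zero. Otherwise, by continuity, the set of the $k$ highest nodes does not change during $I_p$. By (a) some $\delta$-arc enters this set, so $\int_{I_p}W_k\,dt\ge K\delta$, and the claim follows from (\ref{eq:cuts}). Thus
\begin{equation}\label{eq:touch}
\min_{I_p}\,(u_1-u_{k+1})\le(1+c_0)E_k(p),\qquad k\le\min\{n,N-1\}.
\end{equation}

\noindent{\bf Step 2} (recursion). Let $k<n$, and put $Z=R_pE_k(p)+R_{p+1}E_k(p+1)$ and $M=u_1(t_{p-1})$. Over $I_p\cup I_{p+1}$ the function $u_1$ decreases by at most $Z$, and by (\ref{eq:up}) the integral of $f_{k+1}$ is at most $Z$. By (\ref{eq:touch}) there is therefore a time $\tau\in I_{p+1}$ with
\[
M-u_{k+1}(\tau)\le(2+c_0)Z.
\]
For $t\in I_p$ we have $u_{k+1}(t)\ge u_{k+1}(\tau)-Z$, so $u_1(t)-u_{k+1}(t)\le(3+c_0)Z$. Moreover,
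\[
\int_{I_p}d_{k+1}\,dt\le\int_{t_{p-1}}^\tau d_{k+1}\,dt
=\int_{t_{p-1}}^\tau f_{k+1}\,dt+u_{k+1}(t_{p-1})-u_{k+1}(\tau)\le(3+c_0)Z.
\]
Adding these two bounds to $D_k(p)\le Z$ yields
\begin{equation}\label{eq:rec}
E_{k+1}(p)\le(7+2c_0)\big(R_pE_k(p)+R_{p+1}E_k(p+1)\big).
\end{equation}
By (\ref{eq:Gamma}), (\ref{eq:rec}) and induction on $k$,
\begin{equation}\label{eq:E}
E_k(p)\le(14+4c_0)^{k-1}\,\Gamma_{2k}(p)\,\big(u_1(t_{p-1})-u_1(t_{p+k-1})\big),\qquad k\le n.
\end{equation}

\noindent{\bf Step 3} (contraction). In (i), put $\omega_p=u_1(t_p)$ and $\Gamma=\Gamma_{2n}$. Since $u_{n+1}=0$, (\ref{eq:touch}) gives $\omega_p\le(1+c_0)E_n(p)$.

In (ii), put $\omega_p=u_1(t_p)-u_N(t_p)$ and $\Gamma=\Gamma_N$. Steps 1 and 2 also apply to $-\xi$, for which we write $E_k^-$ in place of $E_k$. If $N=2k$, then $u_{k+1}-u_N\le E_k^-(p)$ on $I_p$, and (\ref{eq:touch}) gives
\[
\omega_p\le(1+c_0)\big(E_k(p)+E_k^-(p)\big).
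\]
If $N=2k+1$, then (\ref{eq:touch}) provides $\tau,\tau'\in I_p$ with
\[
u_1(\tau)-u_{k+1}(\tau)\le(1+c_0)E_k(p),\qquad u_{k+1}(\tau')-u_N(\tau')\le(1+c_0)E_k^-(p).
\]
By (\ref{eq:up}) for $\xi$ and for $-\xi$, the median $u_{k+1}$ changes by at most $R_p(E_k(p)+E_k^-(p))$ between these two times. Hence
\[
\omega_p\le u_1(\tau)-u_N(\tau')\le(2+c_0)R_p\big(E_k(p)+E_k^-(p)\big).
\]

In all three situations $\omega_p$ is nonincreasing, and (\ref{eq:E}) yields a constant $C_1\ge1$, depending only on $N$ and $c_0$, such that
\[
\omega_{p+N-1}\le\omega_p\le C_1\Gamma(p)\,(\omega_{p-1}-\omega_{p+N-1}),\qquad p>a.
\]
We may assume $\omega_b>0$. Then $\log(\omega_{p-1}/\omega_{p+N-1})\ge1/(2C_1\Gamma(p))$ for $a<p\le b-N+1$. The left sides add up to at most $N\log(\omega_a/\omega_b)$. The omitted terms $1/\Gamma(p)$ with $b-N+1<p\le b$ add up to less than $N$. This proves both parts. \hfill$\square$

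\medskip
The next lemma passes from grounded flows to the two solvers. Let $\bar\be_i$ denote the component of $\be_i$ in $\cH$.

\begin{lemma}\label{lem:row}
There are $C,c>0$, depending only on $\bH,K,\delta,a^\ast$, with the following property. If a signal in $\cls$ uses only arcs of a connected graph $\rG$, then along (\ref{eq:e1}) and (\ref{eq:e2})
\[
\max_i\|\bar\be_i(t)\|\le Ce^{-c\Lambda_{2\kappa_\rG}(0,q)}\max_i\|\bar\be_i(0)\|,\qquad t\ge t_q.
\]
\end{lemma}
{\it Proof.} Let $a<b$ and run the walker from node $i$ at time $t_b$ back to time $t_a$. Let $\rU$ be the set of nodes that it visits between $t_b$ and $t_{a+1}$.

We first bound from below the probability that all of $\rU$ has been marked when the walker reaches time $t_a$. For (\ref{eq:e2}) this is certain. For (\ref{eq:e1}), consider the first arrival at a node of $\rU$, counting the start as an arrival. At least $t_{a+1}-t_a\ge\delta/a^\ast$ units of time remain. Given the past, the walker stays at this node for $\delta/a^\ast$ units of time and marks it with probability at least
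\[
\theta:=e^{-KN\delta}\big(1-e^{-\delta/a^\ast}\big).
\]
There are at most $N$ first arrivals, so by the strong Markov property all of $\rU$ is marked with probability at least $\theta^N$.

The set $\rU$ induces a connected subgraph of $\rG$. If it is deficient, it has at most $\kappa_\rG$ nodes. Summing over the possible sets and using Lemmas \ref{lem:walk} and \ref{lem:scalar}(i), with the constants of the latter, we get
\[
\mathbb{P}(\rU\text{ is deficient})\le2^NCe^{-c\Lambda_{2\kappa_\rG}(a+1,b)}.
\]
Every term of the series is at most one. So there is a constant $B>0$ such that this probability is at most $\theta^N/2$ whenever $\Lambda_{2\kappa_\rG}(a,b)\ge B$. The rows of the marked nodes then span $\cH$ with probability at least $\theta^N/2$. By (F1) and Lemmas \ref{lem:walk} and \ref{lem:prod},
\[
\max_i\|\bar\be_i(t_b)\|\le\big(1-(1-\rho)\theta^N/2\big)\max_i\|\bar\be_i(t_a)\|.
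\]
The first $q$ rounds contain at least $\Lambda_{2\kappa_\rG}(0,q)/(B+1)-1$ disjoint blocks of this kind. Since $\max_i\|\bar\be_i\|$ never increases, the lemma follows. \hfill$\square$

\medskip
We now construct the building block of the counterexamples. A \emph{schedule} is a bidirectional, piecewise constant signal of finite duration. For $n\ge2$ and $\xi\in\mathbb{R}^n$ put
\[
\Phi_p(\xi)=\xi_1-\sum_{k=1}^{n-1}\frac{|\xi_k-\xi_{k+1}|}{\Gamma_{2k+1}(p)}.
\]
This is a lower bound on $\xi_1$ that depends only weakly on $\xi_n$.

\begin{lemma}\label{lem:schedule}
For every $n\ge2$ and $p\ge1$ there is a schedule on the path $1,\dots,n$, with weights in $\{1,1/R_p\}$, for which every arc of the path is a $\delta$-arc and the following holds. Every solution of (\ref{eq:cons}) on these $n$ nodes, with gain $K$ or gain $1$, that starts in $[-1,1]^n$ satisfies
\[
\Phi_{p+1}(\xi^{\rm end})\ge\Phi_p(\xi^{\rm start})-2^{-p-2}.
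\]
\end{lemma}
{\it Proof.} Write $r=R_p$ and $g_k=\xi_k-\xi_{k+1}$. To \emph{switch on edge $k$} means to set $w_{k+1,k}=1$ and $w_{k,k+1}=1/r$. Let $\chi_k\in\{0,1\}$ indicate whether edge $k$ is on, with $\chi_0=\chi_n=0$. Then
\[
\dot\xi_1=-\frac Kr\chi_1g_1,\qquad
\dot g_k=K\Big(\chi_{k-1}g_{k-1}-\Big(1+\frac1r\Big)\chi_kg_k+\frac1r\chi_{k+1}g_{k+1}\Big).
\]
For constants $\phi_1,\dots,\phi_{n-1}\ge0$ let $\Psi=\xi_1-\sum_k\phi_k|g_k|$, and put $\phi_0=1$, $\phi_n=0$. Collecting terms gives
\[
\dot\Psi\ge K\sum_{k=1}^{n-1}\chi_k|g_k|\Big(\Big(1+\frac1r\Big)\phi_k-\frac{\phi_{k-1}}r-\phi_{k+1}\Big).
\]
So $\Psi$ is nondecreasing provided every edge $k$ that is on satisfies
\begin{equation}\label{eq:safe}
\phi_{k-1}=r\phi_k\qquad\text{and}\qquad\phi_{k+1}\le\phi_k/r.
\end{equation}

Put $\alpha_k=1/\Gamma_{2k+1}(p)$, $\alpha_k'=1/\Gamma_{2k+1}(p+1)$, $\beta_k=\min\{\alpha_k,\alpha_k'\}$ and $\beta_0=1$. By (\ref{eq:Gamma}),
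\begin{equation}\label{eq:ab}
\beta_{k-1}=r\alpha_k,\qquad\beta_{k+1}\le\alpha_{k+1}\le\alpha_k/r.
\end{equation}
The choices $\phi=\alpha$ and $\phi=\alpha'$ give $\Psi=\Phi_p$ and $\Psi=\Phi_{p+1}$. We pass from one to the other in two phases.

In the first phase, for $k=1,\dots,n-1$ in this order, edge $k$ alone is on for $\delta r$ units of time. This makes both of its arcs $\delta$-arcs. While it is on we use
\[
\phi=(\beta_1,\dots,\beta_{k-1},\alpha_k,\dots,\alpha_{n-1}),
\]
which satisfies (\ref{eq:safe}) by (\ref{eq:ab}). Afterwards we lower $\phi_k$ to $\beta_k$, which cannot decrease $\Psi$. The phase ends with $\phi=\beta$.

In the second phase, all edges in $J=\{k:\alpha_k<\alpha_k'\}$ are on together. For $k\in J$ we have $\phi_k=\beta_k=\alpha_k$, so (\ref{eq:safe}) again follows from (\ref{eq:ab}). Each run of consecutive edges in $J$ carries a time-invariant, strongly connected consensus flow. Thus $g_k\to0$ for $k\in J$, uniformly over initial values in $[-1,1]^n$. We let the phase last until $\sum_{k\in J}|g_k|\le2^{-p-2}$ for all such values and both gains. Raising $\phi_k$ to $\alpha_k'\le1$ for $k\in J$ then decreases $\Psi$ by at most $2^{-p-2}$. For $k\notin J$ we already have $\phi_k=\alpha_k'$. \hfill$\square$

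\subsection{Proofs of Statements}

\subsubsection{Proof of Theorem \ref{thm:I}}\label{sec:proofI}

In Case (I) we have $\cH=\mathbb{R}^m$, so part (i) is Lemma \ref{lem:row} for the complete graph.

We prove (ii) by an argument that is also valid in Case (II). Since $\Lambda_{2\kappa}<\infty$, we have $\kappa\ge2$. Number the nodes so that $\rS=\{1,\dots,\kappa\}$ is deficient, and choose a unit vector $\bv\in\cH$ orthogonal to $\cH_\rS$. Round $p$ consists of two stages:
\begin{itemize}
\item the schedule of Lemma \ref{lem:schedule} on $\rS$;
\item an \emph{exchange}, in which the edges $\{\kappa,\kappa+1\},\dots,\{N-1,N\}$ are on with unit weights for $\delta$ units of time.
\end{itemize}
The exchange comes first if $\Gamma_{2\kappa-1}(p)\ge\Gamma_{2\kappa-1}(p+1)$, and last otherwise. This defines a simple signal in $\cls$ on the path $1,\dots,N$.

Start either flow at a time $t_a$ from $\be_i=\bv$ for $i\in\rS$ and $\be_i=0$ for $i\notin\rS$. This state is permitted. By Lemma \ref{lem:walk} the numbers $\xi_i=\bv\T\be_i$ remain in $[-1,1]$, and by (F2) they obey (\ref{eq:cons}) at the nodes of $\rS$. We evaluate $\Phi_p$ on $(\xi_1,\dots,\xi_\kappa)$. Initially $\Phi_{a+1}=1$.

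During an exchange, $\xi_1,\dots,\xi_{\kappa-1}$ are constant and $\xi_\kappa$ moves by at most $2$. An exchange placed first thus decreases $\Phi_p$ by at most $2/\Gamma_{2\kappa-1}(p)$, and one placed last decreases $\Phi_{p+1}$ by at most $2/\Gamma_{2\kappa-1}(p+1)$. With our choice of order the loss is at most $2/\Gamma_{2\kappa}(p)$. Together with Lemma \ref{lem:schedule} this gives
\begin{equation}\label{eq:lower}
\bv\T\be_1(t_q)\ge\Phi_{q+1}(\xi(t_q))\ge\frac34-2\Lambda_{2\kappa}(a,q),\qquad q\ge a.
\end{equation}
For large $a$ the right side is at least $1/2$ for all $q$. But $\bv\perp\ker\bH$, so convergence of $\bx_1$ to any solution would force $\bv\T\be_1\to0$. Now (F3) completes the proof.

\subsubsection{Proof of Theorem \ref{thm:cons}}\label{sec:proofcons}

Let $\Lambda_N=\infty$. The spread tends to zero by Lemma \ref{lem:scalar}(ii). The largest state never increases and the smallest never decreases, so all states have a common limit.

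Let $\Lambda_N<\infty$, so that $N\ge3$, and put $n=\lceil N/2\rceil$. On the path $1,\dots,N$, call $(1,2,\dots,n)$ the left half and $(N,N-1,\dots,N-n+1)$ the right half. At a time $t_a$, put $\xi=1$ on the left half and $\xi=-1$ on the right half, except that for odd $N$ the shared middle node gets the value $0$. We apply Lemma \ref{lem:schedule} to $\xi$ on the left half and to $-\xi$ on the right half.

If $N=2n$, round $p$ consists of the two schedules, run simultaneously, and an exchange over the middle edge. The exchange is placed first or last as in Section \ref{sec:proofI}, with $n$ in place of $\kappa$. It costs each half at most $2/\Gamma_{2n}(p)=2/\Gamma_N(p)$.

If $N=2n-1$, round $p$ consists of the left schedule followed by the right schedule. While a half waits for its schedule of round $p$, the middle node is the only one of its nodes that can move. This decreases its $\Phi_p$ by at most $2/\Gamma_{2n-1}(p)=2/\Gamma_N(p)$. For the same reason, each half has $\Phi_{a+1}\ge1-2/\Gamma_N(a+1)$ when its first schedule begins.

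In both cases the signal is simple and belongs to $\cls$, and
\[
\min\{\xi_1(t_q),\,-\xi_N(t_q)\}\ge\frac34-2\Lambda_N(a,q),\qquad q\ge a.
\]
For large $a$ this rules out consensus. Solving (\ref{eq:cons}) backward from $t_a$ gives an initial value at time $0$ with the same property.

\subsubsection{Proof of Theorem \ref{thm:II}}

If $\Lambda_\nu=\infty$, then $\Lambda_{2\kappa}=\Lambda_N=\infty$, because $\Gamma_n$ is nondecreasing in $n$. The components of the errors in $\cH$ tend to zero by Lemma \ref{lem:row}. The components in $\ker\bH$ have a common limit by (F1) and Theorem \ref{thm:cons}. So all $\bx_i$ converge to one point of $\by^\sharp+\ker\bH$.

Let $\Lambda_\nu<\infty$. If $\nu=2\kappa$, the construction of Section \ref{sec:proofI} applies. If $\nu=N$, take a unit vector $\bv\in\ker\bH$ and the signal and trajectory of Section \ref{sec:proofcons}, with the gain of the flow in question. Then $\be_i=\xi_i\bv$ is a permitted trajectory of that flow along which the nodes do not reach agreement, and (F3) applies.

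\subsubsection{Proof of Corollary \ref{cor:bijc}}

The cases listed are exactly those with $\nu=2$. If $\nu\ge3$, take $R_p=p^2$. Then $\Gamma_\nu(p)\ge p^2$, and Theorem \ref{thm:I} or \ref{thm:II} provides a simple, hence \BIJC, signal under which both flows fail. If $\nu=2$, the convergence proof invokes Lemma \ref{lem:scalar} only for grounded flows on one node and for consensus of two nodes. These cases involve only $E_1$ and (\ref{eq:touch}), and make no use of condition (b). Every \BIJC\ signal has rounds satisfying (a), so the flows solve (\ref{eq:lin}).

\section{Prescribed Graphs}\label{sec:graph}

The counterexamples above arrange a deficient set along a path. One might hope that a network with no long paths, or one that must use all of its links in every round, tolerates more asymmetry. For a unique solution and nondecreasing $R$, the graph matters only by deciding which deficient sets are connected.

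Call a connected graph $\rG$ \emph{splittable} if $\rV=\rS_1\cup\rS_2$, where $\rS_1$ and $\rS_2$ induce connected subgraphs, share exactly one node, and have at least $\lceil N/2\rceil$ nodes each. Stars and graphs with a Hamiltonian path are splittable. So is every $2$-connected graph. Indeed, by the Gy\H{o}ri--Lov\'asz theorem \cite{lovasz} its nodes can be partitioned into two connected parts of any prescribed positive sizes. Take the sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$, and add to the second part one of its neighbors.

\begin{theorem}\label{thm:graph}
Let $\rG$ be a connected graph on $\rV$ and let $R$ be nondecreasing. Consider the signals in $\cls$ that use only arcs of $\rG$.
\begin{itemize}
\item[(i)] Let (I) hold. Each of the two flows solves (\ref{eq:lin}) under all these signals if and only if $\sum_pR_p^{-(\kappa_\rG-1)}=\infty$. If the series converges, both flows fail under a simple signal for which every arc of $\rG$ is a $\delta$-arc of every round.
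\item[(ii)] Let (II) hold and put $\gamma=\max\{\kappa_\rG,\lceil N/2\rceil\}-1$. Each flow solves (\ref{eq:lin}) under all these signals if $\sum_pR_p^{-\gamma}=\infty$. If $\rG$ is splittable, this condition is also necessary.
\end{itemize}
\end{theorem}

In particular, the exponent for rows in general position is $m-2$ on every connected graph. The reason is that switching lets any connected set of $n$ nodes damp a disturbance as strongly, up to a constant, as a path of $n$ nodes does.

\begin{lemma}\label{lem:sweep}
Let $\rS$ be a set of $n$ nodes that induces a connected subgraph of $\rG$, and let $b\in\rS$ and $r\ge1$. There is a schedule on the edges of $\rG$ inside $\rS$, with weights in $\{1,1/r\}$, such that the following holds along (\ref{eq:cons}) with gain $K$ or gain $1$, for every $\mu\in\mathbb{R}$. If at the start $\xi_b\ge\mu-2$ and $\xi_i\ge\mu$ for $i\in\rS\setminus\{b\}$, then at the end $\xi_i\ge\mu-2\,n!\,r^{1-n}$ for all $i\in\rS$.
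\end{lemma}
{\it Proof.} The flow is linear, preserves order and fixes constants. It therefore suffices to find a schedule that takes the indicator vector of $b$ to a vector with all entries at most $n!\,r^{1-n}$. For $n=1$ the empty schedule does this.

For $n>1$, choose a spanning tree of the subgraph induced by $\rS$ and a leaf $\ell\ne b$ of this tree. First run the schedule for $\rS\setminus\{\ell\}$. Then $\xi_\ell=0$, and all other entries lie in $[0,\eta]$ with $\eta=(n-1)!\,r^{2-n}$. Now root the tree at $\ell$ and switch on all its edges, with $w_{ij}=1$ and $w_{ji}=1/r$ whenever $j$ is the parent of $i$. The quantity $\sum_ir^{-{\rm depth}(i)}\xi_i$ is conserved, so all entries converge to a common value that is at most $(n-1)\eta/r$. After a finite time they stay below $n\eta/r=n!\,r^{1-n}$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:graph}}

Sufficiency in both parts follows from Lemma \ref{lem:row}, Theorem \ref{thm:cons}, (F1) and (\ref{eq:mono}).

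For necessity, suppose first that $\sum_pR_p^{1-n}<\infty$ with $n=\kappa_\rG$. Then $n\ge2$, and there is a connected deficient set $\rS$ of size $n$. Round $p$ is built as follows. For each $b\in\rS$ in turn, switch on the edges of $\rG$ between $b$ and $\rV\setminus\rS$, with unit weights, for $\delta$ units of time, and then run the schedule of Lemma \ref{lem:sweep} for $\rS$, $b$ and $r=R_p$. Finally switch on, in the same way, all edges of $\rG$ that have both ends or neither end in $\rS$. The signal is simple, and every arc of $\rG$ is a $\delta$-arc of every round.

Choose $\bv$ and the state at time $t_a$ as in Section \ref{sec:proofI}, so that $\xi_i=\bv\T\be_i$ stays in $[-1,1]$. While $b$ communicates with the outside, it is the only node of $\rS$ whose value can change. The final stage of a round cannot decrease $\min_{i\in\rS}\xi_i$. Lemma \ref{lem:sweep} therefore gives
\[
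\min_{i\in\rS}\bv\T\be_i(t_q)\ge1-2n\cdot n!\sum_{p>a}R_p^{1-n},\qquad q\ge a.
\]
For large $a$ this is at least $1/2$, and both flows fail as before. This proves (i), and also (ii) when $\gamma=\kappa_\rG-1$.

It remains to treat (ii) when $\gamma=\lceil N/2\rceil-1$ and $\sum_pR_p^{-\gamma}<\infty$, so that $\gamma\ge1$. Let $\rS_1,\rS_2$ split $\rG$, with shared node $b$. In round $p$, for $l=1$ and then $l=2$, run the schedule of Lemma \ref{lem:sweep} for $\rS_l$, $b$ and $R_p$, and then switch on all edges inside $\rS_l$ with unit weights for $\delta$ units of time. This is again a simple signal.

Start (\ref{eq:cons}) at time $t_a$ from $\xi=1$ on $\rS_1\setminus\{b\}$, $\xi=-1$ on $\rS_2\setminus\{b\}$ and $\xi_b=0$. The nodes of $\rS_1\setminus\{b\}$ do not move while $\rS_2$ is active. By Lemma \ref{lem:sweep}, their minimum decreases by at most $2N!\,R_p^{-\gamma}$ in round $p$. Likewise the maximum over $\rS_2\setminus\{b\}$ increases by at most this amount. For large $a$ consensus fails, and $\be_i=\xi_i\bv$ with $0\ne\bv\in\ker\bH$ is a failing trajectory of the corresponding flow. By (F3) the proof is complete.

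\section{Examples}\label{sec:examples}

The following examples can be checked by hand.

\medskip
\noindent{\bf Example 1} (consensus succeeds and the solvers fail). Let $N=m=3$, $\bH=\mathbf{I}$, $\bz=0$ and $K=1$. Take the fixed bidirectional path $1,2,3$ with
\[
a_{21}=a_{32}=1,\qquad a_{12}=a_{23}=\varepsilon(t):=\frac1{t+4}.
\]
This signal is \BIJC\ for every $\delta$. Start either flow from $\bx_1=\bx_2=(0\ 0\ 1)\T$ and $\bx_3=0$. The third coordinates $\xi_i$ of the states stay in $[0,1]$, and by (F2)
\[
\frac d{dt}(\xi_1+\varepsilon\xi_2)=\varepsilon^2(\xi_3-2\xi_2)\ge-2\varepsilon^2.
\]
Hence $\liminf_{t\to\infty}\xi_1(t)\ge5/4-1/2=3/4$, although the unique solution is $0$. In contrast, along the consensus flow (\ref{eq:cons}) with the same weights, the function $Q=2|\xi_1-\xi_2|+|\xi_2-\xi_3|$ satisfies $\dot Q\le-Q/2$.

\medskip
\noindent{\bf Example 2} (the solvers succeed and consensus fails). Let $N=5$, $m=3$ and $R_p=p$, with rows in general position. By Corollary \ref{cor:mono}, both flows solve (\ref{eq:lin}) under every signal in $\cls$, since $\sum_p1/p=\infty$. Consensus fails under one of these signals, since $\sum_p1/p^2<\infty$.

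\medskip
\noindent{\bf Example 3} (the order of the rounds matters). For rows in general position with $m=3$ and $m=4$, the criterion of Theorem \ref{thm:I} reads, respectively,
\[
\sum_p\frac1{\max\{R_p,R_{p+1}\}}=\infty
\qquad\text{and}\qquad
\sum_p\frac1{\max\{R_p^2,\,R_{p+1}^2,\,R_{p+1}R_{p+2}\}}=\infty.
\]
For $m=3$, the sequence $1,2^2,1,3^2,1,4^2,\dots$ admits a failing signal, although the weights are symmetric in every other round. Its rearrangement $1,1,2^2,3^2,1,1,4^2,5^2,\dots$ guarantees convergence.

\section{Conclusions}\label{sec:conclusions}

For consistent linear equations and weights bounded above, we have characterized the sequences of asymmetry bounds that guarantee convergence of the ``consensus + projection'' and ``projection consensus'' flows. The two flows have the same threshold, and it does not depend on the gain. With a unique solution it coincides with the threshold for consensus among $2\kappa$ agents, so it is set by the redundancy of the rows and not by the size of the network.

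Two questions about prescribed graphs remain open. We do not know the exact criterion on a general prescribed graph when $(R_p)$ is not monotone. We also do not know the exact consensus exponent of graphs that are not splittable, such as three long paths joined at a common end.

\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lem:walk}}

The rates are bounded, so the walker makes finitely many jumps and marks almost surely. Let $\mathbf{m}_i(t)$ be the expectation in the lemma, and put $\lambda_i=K\sum_jw_{ij}$. For (\ref{eq:e1}), conditioning on the first jump or mark gives
\[
\mathbf{m}_i(t)=e^{-\int_s^t(\lambda_i+1)}\be_i(s)+\int_s^te^{-\int_\tau^t(\lambda_i+1)}\Big(K\sum_jw_{ij}(\tau)\mathbf{m}_j(\tau)+\bP_i\mathbf{m}_i(\tau)\Big)d\tau.
\]
For (\ref{eq:e2}), using $\bP_i\be_i(s)=\be_i(s)$, it gives
\[
\mathbf{m}_i(t)=e^{-\int_s^t\lambda_i}\be_i(s)+\int_s^te^{-\int_\tau^t\lambda_i}\sum_jw_{ij}(\tau)\bP_i\mathbf{m}_j(\tau)\,d\tau.
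\]
These are the integral forms of (\ref{eq:e1}) and (\ref{eq:e2}), so $\mathbf{m}_i=\be_i$ by uniqueness. The maximal norm is nonincreasing because $\|\bP_k\|\le1$. Conditioning on the first jump shows in the same way that the probability of staying in $\rS$ solves the integral form of the grounded flow.

\subsection*{B. Proof of Lemma \ref{lem:prod}}

We show by induction on $|\rU|$ that there is $\rho_\rU<1$ such that every product whose set of indices is exactly $\rU$ has norm at most $\rho_\rU$ on $\cH_\rU$. The lemma then holds with $\rho=\max_\rU\rho_\rU$. For $\rU=\emptyset$ take $\rho_\rU=0$.

Read a product with index set $\rU$ from the right, and stop as soon as all indices have appeared. The part read has the form $\bP_j\mathbf{T}$, where $\mathbf{T}$ has index set $\rU'=\rU\setminus\{j\}$. The remaining factors do not increase norms. Let $\bv\in\cH_\rU$ be a unit vector and $\mathbf{b}$ its projection onto $\cH_{\rU'}$. The matrix $\mathbf{T}$ preserves $\cH_{\rU'}$ and is the identity on its orthogonal complement. Hence $\|\mathbf{T}\bv-\bv\|\le2\|\mathbf{b}\|$ and
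\[
\|\bP_j\mathbf{T}\bv\|^2\le1-(1-\rho_{\rU'}^2)\|\mathbf{b}\|^2-|\bh_j\T\mathbf{T}\bv|^2.
\]
The map $\bv\mapsto\|\mathbf{b}\|+|\bh_j\T\bv|$ is a norm on $\cH_\rU$. So there is $c>0$, depending only on $\bH$, $\rU$ and $j$, with
\[
c\le\|\mathbf{b}\|+|\bh_j\T\bv|\le3\|\mathbf{b}\|+|\bh_j\T\mathbf{T}\bv|.
\]
By the Cauchy--Schwarz inequality, $\|\mathbf{b}\|^2+|\bh_j\T\mathbf{T}\bv|^2\ge c^2/10$. Thus $\|\bP_j\mathbf{T}\bv\|^2\le1-(1-\rho_{\rU'}^2)c^2/10$. Taking the maximum over $j\in\rU$ completes the induction.

\end{document}
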